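# A sharp bound in every spectral interval for the inverse-free Krylov subspace method with deflation by restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the inverse-free Krylov subspace method for $Ax=\lambda Bx$ in exact arithmetic, with exact eigenvectors deflated by restriction. The local convergence theorem of Liang and Ye is strengthened to a sharp one-step bound without remainder terms. The bound holds between any two consecutive distinct undeflated eigenvalues, for all multiplicities. Within such an interval, the iteration contracts at the Chebyshev rate up to an explicit delay. The delay is governed by $\min\{d\log\kappa,\sqrt\kappa\}$, where $\kappa$ is the condition number of $B$ and $d$ counts the undeflated eigenvalues below the interval. We construct examples in which a delay of order $\min\{d,\sqrt\kappa\}$ occurs for every Krylov degree $m\ge3$.

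*2020 Mathematics Subject Classification.* 65F15.
*Key words and phrases.* Generalized eigenvalue problem, Krylov subspace, deflation, multiple eigenvalue.

## 1. Introduction

Let $A$ and $B$ be real symmetric matrices of order $n$, with $B$ positive definite. We are concerned with computing a few of the smallest eigenvalues of
$$Ax=\lambda Bx.\tag{1}$$
The inverse-free method of Golub and Ye [5] does this without solving linear systems. From a vector $x_k$ with Rayleigh quotient $\rho_k$, it passes to a minimizer of the Rayleigh quotient on the Krylov subspace of degree $m$ generated by $A-\rho_kB$ and $x_k$.

Liang and Ye [8] analyzed this method with $\ell$ known eigenvectors deflated by restriction. Let $\lambda_{\ell+1}\le\dots\le\lambda_n$ be the remaining eigenvalues. Their main theorem shows that $\rho_k-\lambda_{\ell+1}$ contracts by a polynomial approximation factor $\epsilon_m^2$, up to terms of higher order. It requires $\lambda_{\ell+1}\le\rho_k<\lambda_{\ell+2}$, and so covers neither a multiple eigenvalue nor the approach to a cluster. It also gives a contraction only when the higher order terms are small, and does not say how many steps are needed to reach that stage.

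Bounds valid throughout a spectral interval are known in two special situations. For restarted Lanczos iterations, which correspond to $B=I$, they are due to Knyazev [7] and to Neymeyr and Zhou [11, 14]. For $m=1$, that is, for preconditioned steepest descent, Neymeyr [10] proved a sharp bound, and implicit deflation is treated in [4, 13]. Recent work on larger $m$ gives asymptotic rates for variants that retain earlier iterates [3, 12], and convergence of variants with momentum [1]. We know of no published interval bound with the factor $\epsilon_m$ for general $B$ and $m$. The difficulty is that the eigenvectors of $A-\rho_kB$ differ from those of (1) and change at every step.

In this paper we let $\rho_k$ lie between any two consecutive distinct remaining eigenvalues $\lambda_-<\lambda_+$, and measure progress by $\Delta(\rho)=(\rho-\lambda_-)/(\lambda_+-\rho)$. Let $d$ be the number of remaining eigenvalues not exceeding $\lambda_-$, and let $\kappa$ be the condition number of $B$. We prove three results.

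1. One step multiplies $\Delta$ by at most $\big((\epsilon_m+\tau)/(1+\epsilon_m\tau)\big)^2<1$, where $\tau$ is explicit and tends to zero at both ends of the interval (Theorem 3.3). This factor is attained (Proposition 4.1). The estimate of [8] extends to all intervals and multiplicities, with an explicit remainder.

2. While the iterates remain in the interval, reducing $\Delta$ by a factor $e^{L}$ takes
$$O\big((1+\eta/m^2)L+\min\{d\log\kappa,\sqrt\kappa\}\big)$$
steps, where $\eta=\kappa(\lambda_n-\lambda_-)/(\lambda_+-\lambda_-)$. Moreover, any uniform bound $\epsilon^2<1$ for the factors $\epsilon_m^2$ is a valid rate up to an explicit delay (Theorem 3.6).

3. The additive term cannot be removed by increasing $m$. For a multiple smallest eigenvalue, halving the error can take a number of steps of order $\min\{d,\sqrt\kappa\}$ for every $m\ge3$ (Theorem 4.2).

Section 2 recalls the algorithm and the theorem of [8]. Section 3 contains the upper bounds, Section 4 the extremal examples, and Section 5 some closing remarks. We write $\|\cdot\|$ for the 2-norm, $\preceq$ for the semidefinite order, and $\mathcal P_m$ for the real polynomials of degree at most $m$. We put $\beta=\|B^{-1}\|^{-1}$, so that $\kappa=\|B\|/\beta$. Arithmetic is exact throughout.

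## 2. Inverse-free Krylov Subspace Method with Deflation

Let the columns of $V\in\mathbb R^{n\times\ell}$ be eigenvectors of (1) with $V^TBV=I$, where $\ell=0$ is allowed. Put
$$P=I-VV^TB,\qquad \rho(x)=\frac{x^TAx}{x^TBx},\qquad \mathcal K_m(G,x)=\operatorname{span}\{x,Gx,\dots,G^mx\}.$$

**Algorithm 2.1** ([8, Algorithm 3.2]). Choose $m\ge1$ and $x_0\ne0$ with $V^TBx_0=0$. For $k=0,1,\dots$, set $\rho_k=\rho(x_k)$ and let $x_{k+1}$ minimize $\rho(x)$ over the nonzero vectors of $\mathcal K_m(P(A-\rho_kB),x_k)$.

By [8, Theorem 3.2], $\rho_k$ decreases to one of $\lambda_{\ell+1},\dots,\lambda_n$. The rate is described by the following result, which for $\ell=0$ is due to Golub and Ye [5].

**Theorem 2.1** ([8, Theorem 3.4]). *Suppose that $\lambda_{\ell+1}\le\rho_k<\lambda_{\ell+2}$. Let $s_{\ell+1}\le\dots\le s_n$ be the eigenvalues of $P^T(A-\rho_kB)P$ on $\mathcal R(V)^\perp$. Then*
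$$\rho_{k+1}-\lambda_{\ell+1}\le\epsilon_m^2(\rho_k-\lambda_{\ell+1})+2\epsilon_m\Big(\frac{\|B\|}{s_{\ell+2}}\Big)^{1/2}(\rho_k-\lambda_{\ell+1})^{3/2}+O\big((\rho_k-\lambda_{\ell+1})^2\big),\tag{2}$$
*where $\epsilon_m$ is the minimum of $\max_{i\ge\ell+2}|f(s_i)|$ over all $f\in\mathcal P_m$ with $f(s_{\ell+1})=1$.*

## 3. Analysis of the Deflation Algorithm in a Spectral Interval

We first show that the deflated algorithm is the undeflated one for a smaller pair. This builds on the symmetrization in [8, Lemma 3.1].

**Lemma 3.1.** *Let $V$ be any matrix with $V^TBV=I$, and let $P=I-VV^TB$. Let the columns of $W$ be an orthonormal basis of $\mathcal R(V)^\perp$, and put*
$$Y=PW,\qquad \hat A=Y^TAY,\qquad \hat B=Y^TBY.$$
*Then the columns of $Y$ are a basis of $\mathcal R(P)$, $\ \beta I\preceq\hat B\preceq\|B\|I$, and*
$$PP^T(A-\rho B)Y=Y(\hat A-\rho\hat B)\quad\text{for all }\rho.\tag{3}$$
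*If the columns of $V$ are eigenvectors, then (3) also holds with $P$ in place of $PP^T$.*

*Proof.* From $PV=0$ we get $P=PWW^T=YW^T$, and from $W^TV=0$ we get $W^TY=I$. Hence $Y$ is a basis of $\mathcal R(P)$ and $YY^T=PP^T$, which gives (3).

Since $\|Yx\|\ge\|W^TYx\|=\|x\|$, we have $\hat B\succeq\beta I$. Also $\hat B=W^T(B-BVV^TB)W\preceq\|B\|I$.

If $AV=BV\Lambda$ with $\Lambda$ diagonal, then $P^T(A-\rho B)=(A-\rho B)P$. The last assertion follows because $PY=Y$. □

Thus $x_k=Y\hat x_k$, and $\rho_{k+1}$ is the smallest Ritz value of $(\hat A,\hat B)$ on $\mathcal K_m(\hat A-\rho_k\hat B,\hat x_k)$. The eigenvalues of $(\hat A,\hat B)$ are $\lambda_{\ell+1},\dots,\lambda_n$.

For the rest of the section, fix $d\ge1$ such that
$$\lambda_-:=\lambda_{\ell+d}<\lambda_{\ell+d+1}=:\lambda_+ .$$
For $\rho\in(\lambda_-,\lambda_+)$ put
$$p=\frac1{\rho-\lambda_-},\qquad q=\frac1{\lambda_+-\rho},\qquad H=\hat A-\rho\hat B,$$
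so that $\Delta(\rho)=q/p$. The eigenvalues $s_{\ell+1}\le\dots\le s_n$ of $H$ are those of $P^T(A-\rho B)P$ on $\mathcal R(V)^\perp$. Ostrowski's congruence theorem [6, Theorem 4.5.9] gives
$$\beta\le\frac{s_i}{\lambda_i-\rho}\le\|B\|.\tag{4}$$
In particular, exactly $d$ of the $s_i$ are negative and none is zero. Let $s_+$ be the smallest positive one, and define
$$\epsilon_m=\min\Big\{\max_{s_i>0}|f(s_i)|:\ f\in\mathcal P_m,\ |f(s_i)|\ge1\text{ whenever }s_i<0\Big\}.\tag{5}$$
For $d=1$ this is the factor in Theorem 2.1.

By (4), the map $s\mapsto(s/\beta+\rho-\lambda_-)/(\lambda_+-\lambda_-)$ sends the negative $s_i$ into $(-\infty,0]$ and the positive ones into $[1,\eta]$. The Chebyshev polynomial $T_m$ therefore gives
$$\epsilon_m\le\frac1{T_m\big(\frac{\eta+1}{\eta-1}\big)}<1,\qquad \eta=\kappa\,\frac{\lambda_n-\lambda_-}{\lambda_+-\lambda_-},\tag{6}$$
where the bound is read as $0$ if $\eta=1$.

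Write $H=Q\operatorname{diag}(s_i)Q^T$ with $Q$ orthogonal, and let $X=Q\operatorname{diag}(|s_i|^{-1/2})$. Then
$$X^THX=J:=\begin{pmatrix}-I_d&0\\0&I\end{pmatrix},\qquad X^T\hat BX=:M=\begin{pmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{pmatrix}.\tag{7}$$
Put $\theta=\|M_{22}\|$, and note that $\theta\le\|B\|/s_+$.

Let $\chi$ be the least number with $JMJ\preceq\chi M$. We have $JMJ=X^TS\hat BSX$ for the symmetric orthogonal matrix $S=QJQ^T$, so $1\le\chi\le\kappa$. Define $\omega$ and $\tau\in[0,1)$ by
$$\omega=\frac{\chi-1}{2\sqrt\chi}\le\omega_0:=\frac{\kappa-1}{2\sqrt\kappa},\qquad \frac{\tau}{1-\tau^2}=\omega\frac{\sqrt{pq}}{p+q}=\omega\frac{\sqrt{\Delta(\rho)}}{1+\Delta(\rho)}.\tag{8}$$
If $\hat A$ and $\hat B$ commute, then $\chi=1$ and $\tau=0$.

The next lemma turns the absence of eigenvalues in $(\lambda_-,\lambda_+)$ into upper bounds for $\hat B$. Its proof projects $M^{-1}$ rather than $M$, because this preserves the gap. The same principle underlies harmonic Ritz values [2].

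**Lemma 3.2.** *Let $z=(z_1,z_2)$ be partitioned as in (7), and put $n_j=\|z_j\|$. Then*
$$z^TMz\le\frac{p(n_1+\tau n_2)^2+q(\tau n_1+n_2)^2}{1-\tau^2}.\tag{9}$$
*Furthermore,*
$$\theta\le q+\omega\sqrt{pq},\qquad\|M_{11}\|\le p+\theta,\qquad\|M\|\le p+2\theta,\tag{10}$$
*and*
$$\hat B\preceq\frac{pq}\beta\,H(H-cI),\qquad c=\beta\Big(\frac1q-\frac1p\Big).\tag{11}$$

*Proof.* The eigenvalues of $M^{1/2}JM^{1/2}$ are the numbers $1/(\lambda_i-\rho)\in[-p,q]$. Together with the definition of $\chi$, this gives
$$-pM^{-1}\preceq J\preceq qM^{-1},\qquad JM^{-1}J\preceq\chi M^{-1}.\tag{12}$$

Choose unit vectors $u_1,u_2$ such that $Mz=U\varphi$ for the two-column matrix $U=\operatorname{diag}(u_1,u_2)$ and some $\varphi\in\mathbb R^2$. Put $C=U^TM^{-1}U$ and $\zeta=U^Tz=C\varphi$. Then
$$z^TMz=\zeta^TC^{-1}\zeta,\qquad|\zeta_j|\le n_j.$$
With $J_2=\operatorname{diag}(-1,1)$ we have $JU=UJ_2$, so (12) holds with $C,J_2$ in place of $M^{-1},J$. Hence $C^{-1}J_2$ has eigenvalues $-p'$ and $q'$ with $0<p'\le p$ and $0<q'\le q$. Writing $C^{-1}=\begin{pmatrix}b_1&b_0\\b_0&b_2\end{pmatrix}$, we obtain
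$$b_2-b_1=q'-p',\qquad b_1b_2-b_0^2=p'q'.$$

The inequality $\det(\chi C-J_2CJ_2)\ge0$ says that $c_{12}^2\le\omega^2\det C$, or equivalently that $b_0^2\le\omega^2p'q'$. Therefore
$$\Big(\frac{b_1}{p'}-1\Big)\Big(\frac{b_1}{q'}+1\Big)=\frac{b_0^2}{p'q'}\le\omega^2.$$
By (8), the number $\bar b_1=(p+q\tau^2)/(1-\tau^2)\ge p$ satisfies $(\bar b_1/p-1)(\bar b_1/q+1)=\omega^2$. Since $p'\le p$ and $q'\le q$, it follows that $b_1\le\bar b_1$. In the same way,
$$b_2\le\bar b_2=\frac{q+p\tau^2}{1-\tau^2}.$$
Finally, $|b_0|\le\omega\sqrt{pq}=(p+q)\tau/(1-\tau^2)$. These three bounds give (9). Taking $z_1=0$ gives $\theta\le\bar b_2=q+\tau\omega\sqrt{pq}$, which proves the first bound in (10).

The block inversion formula gives $M^{-1}\succeq\operatorname{diag}(0,M_{22}^{-1})$, so $\theta M^{-1}\succeq\operatorname{diag}(0,I)$. Adding this once and twice to $pM^{-1}\succeq-J$ yields
$$(p+\theta)M^{-1}\succeq\operatorname{diag}(I,0),\qquad(p+2\theta)M^{-1}\succeq I.$$
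These are equivalent to the other two bounds in (10).

The matrix $G=\hat B^{-1/2}H\hat B^{-1/2}$ has no eigenvalue in $(-1/p,1/q)$. Thus $(G+I/p)(G-I/q)\succeq0$, that is,
$$\frac{\hat B}{pq}\preceq H\hat B^{-1}H-\Big(\frac1q-\frac1p\Big)H.$$
Now (11) follows from $\hat B^{-1}\preceq I/\beta$. □

We can now state the one-step result.

**Theorem 3.3.** *Suppose that $\lambda_-<\rho_k<\lambda_+$ in Algorithm 2.1, and evaluate $\epsilon_m$, $\tau$ and $s_+$ at $\rho=\rho_k$. Then*
$$\frac{\rho_{k+1}-\lambda_-}{\lambda_+-\rho_{k+1}}\le\Big(\frac{\epsilon_m+\tau}{1+\epsilon_m\tau}\Big)^2\frac{\rho_k-\lambda_-}{\lambda_+-\rho_k},\tag{13}$$
*and*
$$\rho_{k+1}-\lambda_-\le\Big(\frac{\epsilon_m+\sigma}{1+\epsilon_m\sigma}\Big)^2(\rho_k-\lambda_-),\qquad\sigma=\Big(\frac{(\rho_k-\lambda_-)\|B\|}{s_++(\rho_k-\lambda_-)\|B\|}\Big)^{1/2}.\tag{14}$$
*Both factors are less than one. In particular,*
$$\rho_{k+1}-\lambda_-\le\epsilon_m^2(\rho_k-\lambda_-)+2\epsilon_m\Big(\frac{\|B\|}{s_+}\Big)^{1/2}(\rho_k-\lambda_-)^{3/2}+\frac{\|B\|}{s_+}(\rho_k-\lambda_-)^2.\tag{15}$$

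*Proof.* As in [5, 8], we use the trial vector $f(H)\hat x_k$, where $f$ attains the minimum in (5). Write $\hat x_k=Xw$. Since $w^TJw=0$, we have $\|w_1\|=\|w_2\|>0$. The trial vector is $Xz$ with $z=\operatorname{diag}(f(s_i))w$, so $n_1>0$ and $n_2\le\epsilon_mn_1$. With $\delta=\rho_k-\rho_{k+1}$, minimality of $\rho_{k+1}$ gives
$$\delta\ge\frac{n_1^2-n_2^2}{z^TMz}>0.$$

Put $t=(\epsilon_m+\tau)/(1+\epsilon_m\tau)<1$. Then $\tau n_1+n_2\le t(n_1+\tau n_2)$, and
$$n_1^2-n_2^2=\frac{(n_1+\tau n_2)^2-(\tau n_1+n_2)^2}{1-\tau^2}.\tag{16}$$
By (9), $\delta\ge(1-t^2)/(p+qt^2)$. Equivalently, $1-\delta p\le t^2(1+\delta q)$, which is (13).

By the triangle inequality and (10), $z^TMz\le(\sqrt{p+\theta}\,n_1+\sqrt\theta\,n_2)^2$. Hence
$$\delta\ge\frac{1-\epsilon_m^2}{(\sqrt{p+\theta}+\epsilon_m\sqrt\theta)^2}.\tag{17}$$
With $\sigma_0=(\theta/(p+\theta))^{1/2}$, this reads $1-\delta p\le\big((\epsilon_m+\sigma_0)/(1+\epsilon_m\sigma_0)\big)^2$. The right side increases with $\sigma_0$, and $\sigma_0\le\sigma<1$. This proves (14). Bounding the factor in (14) by $(\epsilon_m+\sigma)^2$ gives (15). □

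**Remark 1.** For $d=1$, (15) is (2) with an explicit remainder. For $B=I$ we have $\tau=0$, and (13) with (6) is the Chebyshev interval estimate for restarted Lanczos iterations; see [7, 11, 14]. If $\rho_{k+1}\le\lambda_-$, the left sides of (13)–(15) are nonpositive and the iteration has left the interval.

In (17), the losses due to a small degree and to a large $\theta$ are multiplied. A different polynomial makes them additive. We use the Chebyshev polynomial of the fourth kind, for which the first inequality in (19) below is due to Lottes [9].

**Lemma 3.4.** *Under the assumptions of Theorem 3.3, $\delta=\rho_k-\rho_{k+1}$ satisfies*
$$\frac1\delta\le\alpha(p+q)+p+2\theta,\qquad\alpha=\frac{3\eta}{4m(m+1)}.\tag{18}$$

*Proof.* Put $r=2m+1$ and $a=(r^2-1)/3=4m(m+1)/3$. Define $g\in\mathcal P_m$ by $g(\sin^2\phi)=\sin(r\phi)/(r\sin\phi)$. Then
$$g(t)=\prod_{j=1}^m(1-t/\gamma_j),\qquad\gamma_j=\sin^2(j\pi/r),$$
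and expansion at $\phi=0$ gives $2\sum_j1/\gamma_j=a$. We claim that
$$g(t)^2\le\frac1{1+at}\quad(0\le t\le1),\qquad g(t)^2\ge1+a|t|\quad(t\le0).\tag{19}$$
The second inequality follows from the product formula. For $0\le t\le\gamma_1$, the same formula gives $g(t)^2\le e^{-at}\le1/(1+at)$. For $\gamma_1\le t\le1$ we have $t\ge4/r^2$, so $1+at\le r^2t$, while $g(t)^2\le1/(r^2t)$. This proves (19).

Let $R=\|B\|(\lambda_n-\lambda_-)$ and $t_i=(s_i-c)/R$. By (11), $t_i$ has the sign of $s_i$, and by (4), $t_i\le1$. Put $v=Q^T\hat x_k$ and $y=g((H-cI)/R)\hat x_k$. Since $\sum_is_iv_i^2=0$, some $v_i$ with $s_i<0$ is nonzero, and so $y\ne0$. By (19),
$$-y^THy=\sum_is_i\big(1-g(t_i)^2\big)v_i^2\ge\sum_i\frac{a|s_i||t_i|}{1+a|t_i|}\,g(t_i)^2v_i^2=y^TFy,$$
where
$$F^{-1}=|H|^{-1}+\frac Ra\big(H(H-cI)\big)^{-1},\qquad |H|=(H^2)^{1/2}.$$
The last bound in (10) says that $\hat B\preceq(p+2\theta)|H|$. Inverting this inequality and (11), we get
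$$F^{-1}\preceq\Big(p+2\theta+\frac{Rpq}{a\beta}\Big)\hat B^{-1}=\big(p+2\theta+\alpha(p+q)\big)\hat B^{-1}.$$
Since $\delta\ge y^TFy/y^T\hat By$, the lemma follows. □

The quantity $\theta$ can be large at individual steps. The next lemma bounds its total effect over the interval.

**Lemma 3.5.** *Let $\lambda_+>\rho_0>\dots>\rho_k>\lambda_-$ and $\delta_j=\rho_j-\rho_{j+1}$. Let $q_j,\theta_j$ be the values of $q,\theta$ at $\rho_j$. Then*
$$\sum_{j=0}^{k-1}\log\frac{1+\delta_j\theta_j}{1+\delta_jq_j}\le\Gamma:=\min\Big\{d\log\kappa,\ \frac\pi2\big(\kappa^{1/2}-\kappa^{-1/2}\big)\Big\}.\tag{20}$$

*Proof.* On $(\lambda_-,\lambda_+)$ define
$$\Psi(\rho)=\prod_{i>\ell+d}\frac{s_i(\rho)}{\lambda_i-\rho}.$$
The corresponding product over all $i>\ell$ equals $\det\hat B$. Applying (4) to the $d$ omitted factors gives $\Psi(\rho_k)/\Psi(\rho_0)\le\kappa^d$.

Consider one step from $\rho$ to $\rho-\delta$. The trailing principal submatrix of $Q^T(H+\delta\hat B)Q$ of order $n-\ell-d$ is positive definite, with determinant $\det(I+\delta M_{22})\prod_{i>\ell+d}s_i(\rho)$. By Cauchy interlacing, this determinant is at most $\prod_{i>\ell+d}s_i(\rho-\delta)$.

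Let $\theta=\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $M_{22}$. The numbers $1/\mu_i$ are the Ritz values of $(J,M)$ on a subspace of codimension $d$. Interlacing therefore gives $1/\mu_i\le\lambda_{\ell+d+i}-\rho$. Consequently
$$\frac{\Psi(\rho-\delta)}{\Psi(\rho)}\ge\prod_i\frac{1+\delta\mu_i}{1+\delta/(\lambda_{\ell+d+i}-\rho)}\ge\frac{1+\delta\theta}{1+\delta q},$$
because every factor is at least one. Multiplying over the steps bounds the sum in (20) by $d\log\kappa$.

For the second bound, (10) gives
$$\log\frac{1+\delta\theta}{1+\delta q}\le\frac{\omega_0\delta\sqrt{pq}}{1+\delta q}\le\frac{\omega_0\delta}{\sqrt{(\rho-\lambda_-)(\lambda_+-\rho+\delta)}}\le\omega_0\int_{\rho-\delta}^{\rho}\frac{dt}{\sqrt{(t-\lambda_-)(\lambda_+-t)}}.$$
The integral over $(\lambda_-,\lambda_+)$ equals $\pi$, so the sum is at most $\pi\omega_0$. □

**Theorem 3.6.** *Suppose that $\rho_0,\dots,\rho_k$ in Algorithm 2.1 lie in $(\lambda_-,\lambda_+)$. Put $\Delta_j=\Delta(\rho_j)$ and $L=\log(\Delta_0/\Delta_k)$, and let $\Gamma$ be as in (20). Then*
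$$k\log2\le\Big(\frac{3\eta}{4m(m+1)}+3\Big)L+2\Gamma.\tag{21}$$
*If $\epsilon\in(0,1)$ is an upper bound for $\epsilon_m$ at $\rho_0,\dots,\rho_{k-1}$, then also*
$$k\le\frac{4(L+\Gamma)}{1-\epsilon^2}\tag{22}$$
*and*
$$\Delta_k\le\epsilon^{2(k-k_*)}\Delta_0,\qquad k_*=\frac{12\Gamma+21}{1-\epsilon}+\log_2\log_2\frac2\epsilon.\tag{23}$$

*Proof.* We use the notation of Lemma 3.5 and let $p_j$ be the value of $p$ at $\rho_j$. We have
$$\frac{\Delta_j}{\Delta_{j+1}}=\frac{1+\delta_jq_j}{1-\delta_jp_j}\ge(1+\delta_jp_j)(1+\delta_jq_j).\tag{24}$$

Since $\log_2(1+t)\ge\min\{1,t\}$ for $t\ge0$, inequality (18) implies
$$\log2\le(\alpha+1)\log\big(1+\delta_j(p_j+q_j)\big)+2\log(1+\delta_j\theta_j).$$
Summing over $j$ and using (20) and (24) gives $k\log2\le(\alpha+1)L+2(L+\Gamma)$, which is (21).

Next, (17) and the Cauchy–Schwarz inequality give $\delta_j(p_j+2\theta_j)\ge(1-\epsilon^2)/(1+\epsilon^2)$. Hence
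$$\frac2{1+\epsilon^2}\le(1+\delta_jp_j)(1+\delta_j\theta_j)^2.$$
The logarithm of the left side is at least $(1-\epsilon^2)/2$. By (20) and (24), the logarithms of the right sides sum to at most $2L+2\Gamma$. This proves (22).

To prove (23), put $\xi_j=\omega_0\min\{\Delta_j^{1/2},\Delta_j^{-1/2}\}$. By (8), the value $\tau_j$ of $\tau$ at $\rho_j$ is at most $\xi_j$. By (13),
$$\Delta_{j+1}^{1/2}\le t_j\Delta_j^{1/2},\qquad t_j=\frac{\epsilon+\tau_j}{1+\epsilon\tau_j}<1.$$
Moreover,
$$\log\frac{t_j}\epsilon\le\frac{(1-\epsilon^2)\xi_j}\epsilon\le\frac{2\xi_j}\epsilon\log\frac1\epsilon.$$
Thus $t_j\le\epsilon^{1-r_j}$ with $r_j=\min\{1,2\xi_j/\epsilon\}$, and it suffices to show that $\sum_{j<k}r_j\le k_*$. We divide the indices into three classes.

(i) $\xi_j>1/4$. These indices are consecutive, and they satisfy $1/(4\kappa)<\Delta_j<4\kappa$. Applying (22) to this part of the iteration shows that there are at most $1+4(2\log(4\kappa)+\Gamma)/(1-\epsilon^2)$ of them.

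(ii) $\xi_j\le\min\{\epsilon,1/4\}$. Here $t_j\le1-\frac35(1-\epsilon)$. On each side of $\Delta=1$, these $\xi_j$, ordered by size, are therefore dominated by a geometric sequence with first term $\epsilon$ and ratio $1-\frac35(1-\epsilon)$. The corresponding $r_j$ sum to at most $20/(3(1-\epsilon))$.

(iii) $\epsilon<\xi_j\le1/4$. Here $t_j\le2\xi_j$. If $\Delta_j>1$, then $\Delta_{j+1}^{1/2}\le2\omega_0$, so every later index with $\Delta>1$ has $\xi\ge1/2$. This case therefore occurs at most once. If $\Delta_j\le1$, then $2\xi_{j+1}\le(2\xi_j)^2$. Numbering such indices by $i=0,1,\dots$, we get $\epsilon<2^{-2^i}$. Class (iii) thus contains at most $2+\log_2\log_2(2/\epsilon)$ indices.

Finally, $\log\kappa\le\Gamma$ because $\omega_0=\sinh(\frac12\log\kappa)$. Since $3+8\log4+20/3<21$, the three contributions add up to at most $k_*$. □

**Remark 2.** Any iterate may serve as $x_0$ in Theorem 3.6. Unless $\rho_k$ reaches its limit $\hat\lambda$ in finitely many steps, it eventually stays in the interval with $\lambda_-=\hat\lambda$. By (6) and (23), convergence is therefore at least linear from every initial vector, whatever the position and multiplicity of $\hat\lambda$. We do not assert that $\hat\lambda=\lambda_{\ell+1}$ for every initial vector.

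**Remark 3.** A fixed preconditioner amounts to a congruence transformation of $(A,B)$, and the results apply to the transformed pair. One can also avoid the condition number of the transformed $B$.

Let $\mu$ lie below all eigenvalues of $(A,B)$. The pair $(-B,A-\mu B)$ has the same projector $P$, the Rayleigh quotient $-1/(\rho-\mu)$, and the shifted matrix $(A-\rho B)/(\rho-\mu)$. It therefore produces the same iterates and the same ratios $\Delta_{j+1}/\Delta_j$. Hence Theorem 3.6 also holds with
$$\kappa=\operatorname{cond}(A-\mu B),\qquad\eta=\kappa\,\frac{(\lambda_n-\lambda_-)(\lambda_+-\mu)}{(\lambda_+-\lambda_-)(\lambda_n-\mu)}.$$
After preconditioning, this $\kappa$ is the condition number of the preconditioned matrix $A-\mu B$.

**Remark 4.** Identity (3) does not require eigenvectors. If $P$ is replaced by $PP^T$ in Algorithm 2.1, then Theorems 3.3 and 3.6 hold for every $B$-orthonormal $V$, with the $\lambda_i$ understood as the eigenvalues of $(\hat A,\hat B)$. For exact eigenvectors, this replacement does not change the iterates.

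## 4. Extremal Examples

In this section we give two exact examples, both with $\ell=0$. The first shows that the factor in (13) cannot be lowered as a function of $\epsilon_m$ and $\tau$.

**Proposition 4.1.** *Let $m\ge1$, $\lambda_-<\rho<\lambda_+$, $\epsilon\in(0,1)$ and $\tau\in[0,1)$. There are a pair $(A,B)$ of order $n=m+2$ with spectrum $\{\lambda_-,\lambda_+\}$ and a vector $x_0$ with $\rho_0=\rho$ such that $\epsilon_m=\epsilon$, the parameter in (8) equals $\tau$, and (13) is an equality for $k=0$.*

*Proof.* Take nodes $s_2<\dots<s_n$ with Lagrange basis polynomials $L_i$. As $s_1$ decreases from $s_2$ to $-\infty$, the sum $\sum_{i\ge2}|L_i(s_1)|$ passes continuously from $1$ to $\infty$. Choose $s_1$ so that it equals $1/\epsilon$, and translate all nodes so that $s_1<0<s_2$. The identity $f(s_1)=\sum_{i\ge2}L_i(s_1)f(s_i)$ for $f\in\mathcal P_m$ shows that $\epsilon_m=\epsilon$.

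Define a unit vector $e$ by $e_1=0$ and $e_i=\operatorname{sign}(L_i(s_1))\,(\epsilon|L_i(s_1)|)^{1/2}$ for $i\ge2$. Let $z^\perp$ be the component of $z$ orthogonal to $e$ and to the first coordinate vector. Define $M$ by
$$z^TMz=\frac{p(z_1+\tau e^Tz)^2+q(\tau z_1+e^Tz)^2}{1-\tau^2}+q\|z^\perp\|^2,$$
and put
$$H=\operatorname{diag}(s_i),\quad B=|H|^{1/2}M|H|^{1/2},\quad A=H+\rho B,\quad x_0=|H|^{-1/2}(1,|e_2|,\dots,|e_n|)^T.$$

Then $\rho_0=\rho$. By the identity (16), $(J,M)$ has the eigenvalues $-1/p$ and $1/q$, so $(A,B)$ has the eigenvalues $\lambda_\pm$. The nontrivial $2\times2$ block of $M$ has determinant $pq$ and off-diagonal entry $b_0=(p+q)\tau/(1-\tau^2)$. The determinant calculation in Lemma 3.2 gives $\omega=b_0/\sqrt{pq}$, so (8) returns the prescribed $\tau$.

In the coordinates $z=|H|^{1/2}x$, the interpolation identity shows that the Krylov subspace is the hyperplane $e^Tz=\epsilon z_1$. On it, $z^TJz/z^TMz$ is minimized at $z^\perp=0$. The minimum is $-(1-t^2)/(p+qt^2)$ with $t=(\epsilon+\tau)/(1+\epsilon\tau)$, which is equality in (13). □

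The second example shows that slow steps can follow one another for a long time, however large $m$ is.

**Theorem 4.2.** *For every integer $N\ge1$ there are a pair $(A,B)$ of order $4N+4$ and a vector $x_0$ with the following properties. The eigenvalues are $-1$ and $1$, each of multiplicity $2N+2$, and $\kappa\le1400N^2$. For every $m\ge3$, Algorithm 2.1 gives*
$$\rho_k=-\frac k{2N},\qquad0\le k\le N.$$

*Proof.* Put $h=1/(2N)$, $r_k=-kh$ and $\zeta_k=h^2/(1-r_k^2)$. Take a real vector space with basis $x_k,\tilde x_k,y_k,\tilde y_k$, where $0\le k\le N$. Define symmetric bilinear forms $\mathbf a,\mathbf b$ as follows. All the planes $\operatorname{span}\{x_k,\tilde x_k\}$ and $\operatorname{span}\{y_k,\tilde y_k\}$ are mutually orthogonal for both forms. On each of the two planes with index $k$,
$$\mathbf a=\begin{pmatrix}r_k&h\\h&-r_k\zeta_k\end{pmatrix},\qquad\mathbf b=\begin{pmatrix}1&0\\0&\zeta_k\end{pmatrix}.$$
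Here $\mathbf b^{-1}\mathbf a$ has trace $0$ and determinant $-1$, so its eigenvalues are $\pm1$.

Put
$$f_k=x_k+\tilde x_k+2y_k,\qquad g_k=y_k+\tilde y_k-2x_k.$$
Define an inner product by letting the Gram matrix of the basis $\{x_k,y_k,f_k,g_k\}$ be the identity, except that $\langle f_k,g_{k+1}\rangle=1/2$ for $0\le k<N$. Let $A,B$ be the matrices of $\mathbf a,\mathbf b$ in an orthonormal basis for this inner product.

The Gram matrix has condition number $3$. The transition matrix between the two bases above is $I+E$ with $E^2=0$ and $\|E\|=\sqrt5$. The diagonal entries of $\mathbf b$ in the first basis lie in $[h^2,1]$. Therefore
$$\kappa\le3(1+\sqrt5)^4h^{-2}\le1400N^2.$$

On the four-dimensional block with index $j$, write $\mathbf c_t=(\mathbf a-(r_j+th)\mathbf b)/h$. On each of its two planes,
$$\mathbf c_t=\begin{pmatrix}-t&1\\1&\nu_t\end{pmatrix},\qquad\nu_t=-(2r_j+th)\zeta_j/h,$$
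and $\nu_0,\nu_{-1}\ge0$. Omitting the block index, direct substitution shows that
$$\operatorname{span}\{x,f\}\perp\operatorname{span}\{y,g\}\ \text{ for }\mathbf c_0,\qquad\operatorname{span}\{x,g\}\perp\operatorname{span}\{y,f\}\ \text{ for }\mathbf c_1.\tag{25}$$
The only cancellations needed are $\mathbf c_0(f,g)=-2+2=0$ and $\mathbf c_1(x,x+\tilde x)=\mathbf c_1(y,y+\tilde y)=0$.

Clearly $\rho(x_k)=r_k$. We show that, for $k<N$, one step from $x_k$ gives a multiple of $x_{k+1}$. Let
$$\mathcal K=\operatorname{span}\{x_k,f_k,g_{k+1},x_{k+1}\},\qquad G=(A-r_kB)/h.$$
The form of $G$ is $\mathbf c_0$ on block $k$ and $\mathbf c_1$ on block $k+1$. By (25) and the choice of inner product, $\mathcal K$ is orthogonal to all other vectors of the basis $\{x_j,y_j,f_j,g_j\}$, both for this form and for $\langle\cdot,\cdot\rangle$. Hence $\mathcal K$ is invariant under $G$.

Next, $x_k$ is cyclic for $G$ on $\mathcal K$. Since $G$ is symmetric, it suffices to show that no eigenvector in $\mathcal K$ is orthogonal to $x_k$. Suppose that $v=a_1f_k+a_2g_{k+1}+a_3x_{k+1}$ is an eigenvector, with $Gv=sv$. We have $s\ne0$ because $r_k\ne\pm1$. Taking inner products with $x_k$, $f_k$ and $g_{k+1}$ gives successively
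$$a_1=0,\qquad 0=sa_2/2,\qquad 2a_3=0,$$
where we used $\mathbf c_0(x,f)=1$ and $\mathbf c_1(g,x)=2$. Thus $v=0$, a contradiction. It follows that $\mathcal K_m(A-r_kB,x_k)=\mathcal K$ for every $m\ge3$.

Finally, the form $(\mathbf a-r_{k+1}\mathbf b)/h$ is $\mathbf c_{-1}$ on block $k$ and $\mathbf c_0$ on block $k+1$. Its matrix in the basis $x_k,f_k,g_{k+1},x_{k+1}$ is
$$\begin{pmatrix}1&2&0&0\\2&7+\nu_{-1}&0&0\\0&0&2+\nu_0&0\\0&0&0&0\end{pmatrix}.$$
This matrix is positive semidefinite, and its kernel corresponds to $x_{k+1}$. So the smallest Ritz value on $\mathcal K$ is $r_{k+1}$, and its Ritz vector is $x_{k+1}$ up to scaling. The theorem follows by induction. □

In this example, $N$ steps only halve the error, and $L=\log3$. For $m\ge\sqrt\kappa$, the first term on the right of (21) is bounded by an absolute constant. For $m\ge n$, we even have $\epsilon_m=0$. The $N$ steps must therefore be accounted for by $\Gamma$.

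Given $d\ge4$ and $\kappa\ge1400$, take
$$N=\Big\lfloor\min\big\{d/2-1,\ \sqrt{\kappa/1400}\big\}\Big\rfloor.$$
Appending $1\times1$ pairs $(\pm b,b)$ with $b>0$, on which $x_0$ vanishes, produces exactly these values of $d$ and $\kappa$ without changing the iterates. Hence $\Gamma$ cannot be replaced in (21)–(23) by a quantity of smaller order than $\min\{d,\sqrt\kappa\}$.

## 5. Concluding Remarks

The convergence estimate of Liang and Ye extends to every spectral interval and every multiplicity, in a sharp form without remainder terms. Over many steps, the mismatch between the eigenvectors of the shifted matrix and those of the pair causes a delay controlled by $\Gamma$. For a multiple eigenvalue this delay can actually occur, and more inner iterations need not shorten it.

The order of $\Gamma$ is optimal when $d$ is at least of order $\sqrt\kappa$. For smaller $d$, a factor of at most $\log\kappa$ separates our upper and lower bounds. We have also not shown that the dependence of $k_*$ on $\epsilon$ is optimal. The examples use specially chosen initial vectors, and they make no claim about typical behavior.
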